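\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ul}{\bar{\mathfrak{u}}_{\ell}}
\newcommand{\yl}{\bar{y}_{\ell}}
\newcommand{\pl}{\bar{p}_{\ell}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Bang-bang control on nonconvex polygons]{A posteriori error estimates for a bang-bang optimal control problem on nonconvex polygons: the critical angle $3\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 49M25, 65N15, 65N30.}
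\keywords{bang-bang control, a posteriori analysis, reentrant corners, pollution effect, structural assumption.}

\begin{abstract}
We study a residual-type error estimator for the variational discretization of an unregularized Poisson control problem on a nonconvex polygon. It is the sum of a maximum norm estimator for the adjoint equation and an unweighted $L^2$ estimator for the state equation; the latter is not reliable by itself on such domains. Suppose that the desired state is bounded near the reentrant vertices and that the adjoint state satisfies the usual measure condition with exponent one. We prove that the sum is reliable on all shape regular meshes if the largest angle $\omega$ is at most $3\pi/2$. If $\omega>3\pi/2$, the error is controlled by the power $2\pi/(\pi+\omega)$ of the estimator, and no larger power works for all such data. Examples show that boundedness cannot be replaced by $L^q$ integrability and that the exponent one cannot be lowered.
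\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This work is concerned with the reliability of an a posteriori error estimator for a bang-bang optimal control problem when the domain has reentrant corners. Let $\Omega\subset\mathbb{R}^2$ be a bounded nonconvex Lipschitz polygon with largest interior angle $\omega\in(\pi,2\pi)$. For $f,y_\Omega\in L^2(\Omega)$ and $a<b$, the problem reads
\begin{equation}\label{eq:ocp}
\min_{u\in\mathbb{U}_{ad}}\ \tfrac12\|y_u-y_\Omega\|_\Omega^2,\qquad -\Delta y_u=u+f\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\mathbb{U}_{ad}:=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.}\}$.

As \eqref{eq:ocp} contains no Tikhonov term, error estimates usually rest on a structural assumption on the optimal adjoint state $\bar p$: for some $\beta\in(0,1]$ and $\mathfrak{C}>0$,
\begin{equation}\tag{$\mathrm{S}_\beta$}
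m(\varepsilon):=|\{x\in\Omega:|\bar p(x)|\le\varepsilon\}|\le\mathfrak{C}\varepsilon^\beta\qquad\forall\varepsilon>0.
\end{equation}
A priori estimates of this kind for the variational discretization \cite{H} go back to \cite{DH}; see also \cite{CM}. A posteriori estimates for regularized approximations were derived in \cite{W1,W2}. For the unregularized scheme with linear elements, Fuica \cite{F} analyzed the estimator
\[
\eta_\ell:=\eta_{st,2}+\iota_\ell\,\eta_{adj,\infty}.
\]
Here $\eta_{st,2}$ is the $L^2$ residual estimator of the state equation, $\eta_{adj,\infty}$ is the maximum norm estimator of the adjoint equation, and $\iota_\ell$ is logarithmic in the smallest element size. Denote the errors in the control, the state and the adjoint state by
\[
U_\ell:=\|\bar u-\ul\|_{L^1(\Omega)},\qquad Y_\ell:=\|\bar y-\yl\|_\Omega,\qquad P_\ell:=\|\bar p-\pl\|_{L^\infty(\Omega)}.
\]
By \cite[Theorem 3.1]{F}, on \emph{convex} domains $(\mathrm{S}_\beta)$ implies
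\begin{equation}\label{eq:convex}
U_\ell\lesssim\eta_\ell^\beta,\qquad Y_\ell+P_\ell\lesssim\eta_\ell+\eta_\ell^\beta.
\end{equation}
For $\beta=1$ this is the reliability estimate
\begin{equation}\label{eq:linear}
U_\ell+Y_\ell+P_\ell\lesssim\eta_\ell.
\end{equation}
The extensions to semilinear and Navier--Stokes equations in \cite{FJ1,FJ2} also assume convexity.

There is a good reason for this assumption. A reentrant corner pollutes the $L^2$ error in the whole domain, and $\eta_{st,2}$ does not account for it. The known remedy is to change the estimator by inserting weights at the corners \cite{LN,Wi}. Nevertheless, the experiment in \cite[Section 4.2]{F} shows a stable effectivity index on the L-shaped domain. We are thus led to ask: \emph{on which polygons does the unmodified estimator remain reliable?} We are not aware of earlier work on this question. With
\[
\vartheta:=\frac{2\pi}{\pi+\omega}\in(\tfrac23,1),
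\]
our answer is the following.

\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item Let $\omega\le3\pi/2$ and let $y_\Omega$ be bounded near the reentrant vertices. Then $(\mathrm{S}_1)$ implies \eqref{eq:linear} on all shape regular meshes. As in the convex case, the constant depends on the unknown solution only through $\mathfrak{C}$. More generally, \eqref{eq:convex} holds if $(\mathrm{S}_\beta)$ holds in $\Omega$ and $(\mathrm{S}_1)$ holds near the reentrant vertices (Theorem \ref{thm:structural}).
\item Let $\omega>3\pi/2$. Then $(\mathrm{S}_1)$ implies $U_\ell+Y_\ell+P_\ell\lesssim\eta_\ell+\eta_\ell^\vartheta$. The exponent $\vartheta$ is optimal for each of the three errors, even if $y_\Omega$ is bounded near the reentrant vertices (section \ref{sec:ex_angle}). The best exponent thus jumps from $1$ to below $4/5$ as $\omega$ passes the angle of the L-shaped domain.
\item On every nonconvex polygon and for every $q<\infty$, \eqref{eq:linear} fails for some data with $y_\Omega\in L^q(\Omega)$ that satisfy $(\mathrm{S}_1)$. For $\beta<1$, the second bound in \eqref{eq:convex} holds for all data with bounded $y_\Omega$ that satisfy $(\mathrm{S}_\beta)$ if and only if $\beta\le\vartheta$ (section \ref{sec:ex_hyp} and Theorem \ref{thm:critical}).
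\item On every nonconvex polygon and for every $f$, there is an open and dense set of desired states in $L^2(\Omega)$ for which $(\mathrm{S}_\beta)$ implies \eqref{eq:convex}, with a constant depending on $\bar p$ (Lemma \ref{lem:generic} and Theorem \ref{thm:reliability}).
\end{enumerate}

The reason behind (A) and (D) is that the estimator of the \emph{adjoint} equation can control the pollution in the \emph{state} equation. Heuristically, let $\lambda=\pi/\omega$, let $r$ be the distance to the corner, and let $h$ be the local mesh size. The pollution has size $\int h^2r^{2\lambda-4}$. If $\bar p$ contains one of the first two singular functions, then $h^2r^{2\lambda-2}\lesssim\eta_{adj,\infty}$. The pollution is then at most $\eta_{adj,\infty}\int_{r>h}r^{-2}\lesssim\iota_\ell\eta_{adj,\infty}$. If both singular functions are absent, then $\bar p$ vanishes to order $\min\{3\lambda,2\}$, up to a logarithm. This is compatible with $(\mathrm{S}_1)$ only when $3\lambda<2$. Vanishing singular coefficients of the adjoint state also play a role in the regularity theory of Dirichlet control problems \cite{AMPR}.

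We do not treat three-dimensional domains, and we do not determine the best exponent for the control error when $\beta<1$.

Section \ref{sec:ocp} describes the problem, the behavior of $\bar p$ at the vertices, and the discretization. Upper and lower bounds are proved in section \ref{sec:apost}. Section \ref{sec:examples} contains explicit examples, which establish the optimality claims.

\subsection{Notation}\label{sec:notation}

The inner product and norm of $L^2(D)$ are $(\cdot,\cdot)_D$ and $\|\cdot\|_D$. Let $\V$ be the set of vertices of $\Omega$ and $\R\subset\V$ the set of reentrant ones. At $z\in\V$ the interior angle is $\omega_z$, and $(r_z,\varphi_z)$ are polar coordinates with $0<\varphi_z<\omega_z$. We set $\lambda_z:=\pi/\omega_z$ and $\lambda:=\pi/\omega\in(\frac12,1)$, so that $\vartheta=2\lambda/(1+\lambda)$.

Put $S_z(R):=\Omega\cap B(z,R)$. We fix $R_0\le\frac12$ such that the discs $B(z,4R_0)$ are disjoint and meet $\Omega$ in sectors. By ``bounded near $z$'' we mean essentially bounded in $S_z(2R_0)$; this is no restriction, since $R_0$ can be reduced.

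Constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ depend on the mesh only through its shape regularity. Up to the end of section \ref{sec:rel}, and unless stated otherwise, they depend in addition only on $\Omega$, $R_0$, $a$, $b$, fixed exponents, and upper bounds for $\|f\|_\Omega$, $\|y_\Omega\|_\Omega$ and those local maximum norms of $y_\Omega$ that are assumed finite. Afterwards they may depend on the data in any way.

\section{The optimal control problem}\label{sec:ocp}

\subsection{Weak formulation}

For $g\in L^2(\Omega)$, let $Gg\in H_0^1(\Omega)$ be the weak solution of $-\Delta v=g$. Problem \eqref{eq:ocp} has a unique solution $\bar u\in\mathbb{U}_{ad}$. It is characterized by
\begin{equation}\label{eq:opt}
\bar y=G(\bar u+f),\qquad\bar p=G(\bar y-y_\Omega),\qquad(\bar p,u-\bar u)_\Omega\ge0\quad\forall u\in\mathbb{U}_{ad}.
\end{equation}
The inequality says that $\bar u=a$ where $\bar p>0$ and $\bar u=b$ where $\bar p<0$.

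\subsection{Corner singularities}

Define $s_{z,k}:=r_z^{k\lambda_z}\sin(k\lambda_z\varphi_z)$ and $\sigma_z:=\chi_zs_{z,1}$. Here $\chi_z$ is a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $r_z\le R_0$ and to $0$ for $r_z\ge2R_0$. We use the classical decomposition \cite[Chapter 2]{G}: there are nonzero functions $s_z^*\in L^2(\Omega)$ such that, for all $g\in L^2(\Omega)$,
\begin{equation}\label{eq:decomp}
Gg=w_g+\sum_{z\in\R}(g,s_z^*)_\Omega\,\sigma_z,\qquad\|w_g\|_{H^2(\Omega)}\lesssim\|g\|_\Omega .
\end{equation}
It implies the first of the following bounds, and the second follows by duality:
\begin{equation}\label{eq:G}
\|Gg\|_{C^{0,1/2}(\overline\Omega)}\lesssim\|g\|_\Omega,\qquad\|Gg\|_\Omega\lesssim\|g\|_{L^1(\Omega)}.
\end{equation}
Taking $g=-\Delta\psi$ with $\psi\in C_c^\infty(\Omega)$ shows that $s_z^*$ is harmonic. Moreover, $s_z^*\ge0$, because $g\ge0$ implies $Gg\ge0$, while $w_g=o(r_z^{\lambda_z})$ at $z$.

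For $z\in\R$, the first singular coefficient of $\bar p$ is $c_{z,1}:=(\bar y-y_\Omega,s_z^*)_\Omega$. If $y_\Omega$ is bounded near $z$, the expansion can be continued. This is classical as well \cite{K}, but we need the precise size of the remainder.

\begin{lemma}[expansion of $\bar p$]\label{lem:expansion}
Let $y_\Omega$ be bounded near $z\in\V$. Then, in $S_z(R_0)$,
\[
\bar p=\sum_{k\ge1,\ k\lambda_z<2}c_{z,k}s_{z,k}+w_0,\qquad|c_{z,k}|\lesssim1,\qquad|\nabla w_0|\lesssim r_z|\log r_z|,
\]
and $\|D^2w_0\|_{L^q(S_z(R_0))}\lesssim1$ for every $q<\infty$.
\end{lemma}

\begin{proof}
Both $\bar p$ and $g:=-\Delta\bar p$ are bounded in $S_z(2R_0)$. Rescale this sector to radius one and put $t=-\log r$ and $\nu=k\lambda_z$. The Fourier coefficients $p_k(t)$ and $g_k(t)$ of $\bar p$ and $g$ with respect to $\sin(\nu\varphi)$ are bounded uniformly in $k$ and $t>0$. They satisfy $-p_k''+\nu^2p_k=\mathrm{e}^{-2t}g_k$. Hence $p_k=b_k\mathrm{e}^{-\nu t}+I_k$, where $|b_k|\lesssim1$ and
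\[
I_k(t)=\frac1{2\nu}\int_0^\infty\mathrm{e}^{-\nu|t-\tau|-2\tau}g_k(\tau)\,\mathrm{d}\tau .
\]
We have $|I_k|\lesssim\nu^{-2}\mathrm{e}^{-2t}$ for $\nu\ge3$, and $|I_k|\lesssim(1+t)\mathrm{e}^{-2t}$ for $2\le\nu<3$. For $\nu<2$,
\[
I_k(t)=\frac{\mathrm{e}^{-\nu t}}{2\nu}\int_0^\infty\mathrm{e}^{(\nu-2)\tau}g_k(\tau)\,\mathrm{d}\tau+O(\mathrm{e}^{-2t}).
\]
Summation over $k$ gives the expansion with $|w_0|\lesssim r^2(1+|\log r|)$ for $r\le\frac12$. For $\frac12<r<1$ this bound is trivial.

The function $w_0$ vanishes on both sides of the sector, and $-\Delta w_0=g$. On $\{R/2<r<R\}$, with $R\le\frac12$, scaled local $W^{2,q}$ estimates therefore give $\|\nabla w_0\|_{L^\infty}\lesssim R|\log R|$ and $\|D^2w_0\|_{L^q}\lesssim R^{2/q}|\log R|$. It remains to sum the last bound over dyadic $R$.
\end{proof}

For $z\in\R$ the two meanings of $c_{z,1}$ agree, since $s_{z,k}\in H^2(S_z(R_0))$ exactly when $k\ge2$.

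\begin{definition}[visible vertex]
A vertex $z\in\R$ is \emph{visible} if at least one of the following conditions holds:
\begin{enumerate}[label=(V\arabic*)]
\item $c_{z,1}\ne0$;
\item $y_\Omega$ is bounded near $z$ and $|c_{z,1}|+|c_{z,2}|>0$.
\end{enumerate}
\end{definition}

We give two sufficient conditions for visibility.

\begin{lemma}[the structural assumption forces a singularity]\label{lem:forces}
Let $\pi<\omega_z\le3\pi/2$, let $y_\Omega$ be bounded near $z$, and assume that
\begin{equation}\label{eq:localS}
|\{x\in S_z(R_0):|\bar p(x)|\le\varepsilon\}|\le\mathfrak{C}\varepsilon\qquad\forall\varepsilon>0.
\end{equation}
Then $|c_{z,1}|+|c_{z,2}|\gtrsim1$, with a constant that also depends on $\mathfrak{C}$.
\end{lemma}

\begin{proof}
Let $c:=|c_{z,1}|+|c_{z,2}|$. Since $3\lambda_z\ge2$, Lemma \ref{lem:expansion} gives
\[
|\nabla\bar p|\le\Gamma(r):=C(c\,r^{\lambda_z-1}+r|\log r|),
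\]
and thus $|\bar p(r,\varphi)|\le r\varphi\,\Gamma(r)$. The set in \eqref{eq:localS} therefore has measure at least $\int_0^{R_0}\min\{\omega_zr,\varepsilon/\Gamma(r)\}\,\mathrm{d}r$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By monotone convergence,
\[
\int_0^{R_0}\frac{\mathrm{d}r}{c\,r^{\lambda_z-1}+r|\log r|}\le C\mathfrak{C}.
\]
The left-hand side increases to infinity as $c\downarrow0$.
\end{proof}

\begin{remark}[local and global assumptions]
At a vertex with $\omega_z\le\pi/2$ near which $y_\Omega$ is bounded, the same computation applies with $c=0$ and excludes \eqref{eq:localS}. This limitation of $(\mathrm{S}_1)$ affects the square as much as the L-shaped domain. We therefore formulate Theorem \ref{thm:reliability} in terms of the function $m$, and Theorem \ref{thm:structural} with the local condition \eqref{eq:localS}.
\end{remark}

\begin{lemma}[generic visibility]\label{lem:generic}
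For fixed $f$, the set of $y_\Omega$ for which \textup{(V1)} holds at every $z\in\R$ is open and dense in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
We have $\bar y=Q(y_\Omega)$, where $Q$ is the $L^2$ projection onto the closed convex set $G(\mathbb{U}_{ad}+f)$. Hence $c_{z,1}$ depends continuously on $y_\Omega$. Suppose that it vanishes both at $y_\Omega$ and at $y_\Omega+ts_z^*$ with $t\ne0$. Then $v:=Q(y_\Omega+ts_z^*)-Q(y_\Omega)$ satisfies
\[
(v,s_z^*)_\Omega=t\|s_z^*\|_\Omega^2,\qquad\|v\|_\Omega\le|t|\|s_z^*\|_\Omega,
\]
so that $v=ts_z^*$. This is impossible, since $v\in H_0^1(\Omega)$ and $s_z^*$ is harmonic and nonzero. Thus each of the finitely many sets $\{c_{z,1}\ne0\}$ is open and dense.
\end{proof}

\subsection{Finite element approximation}

Let $\mathbb{T}$ be a uniformly shape regular family of conforming triangulations of $\Omega$. No further condition on the grading or the fineness of the meshes is imposed. For $T\in\T_\ell\in\mathbb{T}$, we denote by $h_T$ its diameter, by $x_T$ its incenter, by $\mathcal{F}_T$ the set of its interior sides, and by $\mathcal{N}_T$ the union of the elements that touch it. We put $h_{\min}:=\min_Th_T$ and $\iota_\ell:=1+|\log h_{\min}|$.

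Let $\mathbb{V}_\ell\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions, and let $G_\ell g\in\mathbb{V}_\ell$ be the Galerkin approximation of $Gg$. The variational discretization replaces $G$ by $G_\ell$ in \eqref{eq:ocp}. We denote by $\ul\in\mathbb{U}_{ad}$ any of its solutions. It satisfies
\begin{equation}\label{eq:opt_h}
\yl=G_\ell(\ul+f),\qquad\pl=G_\ell(\yl-y_\Omega),\qquad(\pl,u-\ul)_\Omega\ge0\quad\forall u\in\mathbb{U}_{ad}.
\end{equation}

\section{A posteriori error estimates}\label{sec:apost}

For $g\in L^2(\Omega)$, let $e(g):=Gg-G_\ell g$, and let $J_F(g):=\llbracket\nabla G_\ell g\cdot\mathbf{n}\rrbracket|_F$ be the normal jump across a side $F$. We define
\begin{gather*}
E_T(g)^2:=h_T^4\|g\|_T^2+\sum_{F\in\mathcal{F}_T}h_T^3\|J_F(g)\|_F^2,\qquad\eta_2(g)^2:=\sum_TE_T(g)^2,\\
\eta_\infty(g):=\max_T\Big(h_T\|g\|_T+h_T\max_{F\in\mathcal{F}_T}|J_F(g)|\Big)\approx\max_Th_T^{-1}E_T(g).
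\end{gather*}
The two contributions to the estimator $\eta_\ell=\eta_{st,2}+\iota_\ell\eta_{adj,\infty}$ of \cite{F}, and the corresponding Galerkin errors, are
\begin{align*}
\eta_{st,2}&:=\eta_2(\ul+f),&e_y&:=e(\ul+f),\\
\eta_{adj,\infty}&:=\eta_\infty(\yl-y_\Omega),&e_p&:=e(\yl-y_\Omega).
\end{align*}
From \eqref{eq:opt} and \eqref{eq:opt_h} we obtain
\begin{equation}\label{eq:split}
\bar y-\yl=e_y+G(\bar u-\ul),\qquad\bar p-\pl=e_p+G(\bar y-\yl).
\end{equation}

\subsection{Reliability}\label{sec:rel}

We first collect some elementary tools.

Let $Z\subset\mathbb{R}^2$ contain a vertex of $\Omega$ and have at most $\#\V+1$ points. Put $d:=\dist(\cdot,Z)$ and $d_T:=\max_Td$. The elements with $d_T\le t$ have total area $\lesssim t^2$. Hence $h_T\lesssim d_T\lesssim1$, and dyadic summation gives, for $\alpha,R>0$,
\begin{equation}\label{eq:sums}
\sum_{d_T\le R}h_T^2d_T^{\alpha-2}\lesssim R^\alpha,\qquad\sum_{d_T>R}h_T^2d_T^{-\alpha-2}\lesssim R^{-\alpha},\qquad\sum_Th_T^2d_T^{-2}\lesssim\iota_\ell .
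\end{equation}
Comparing $d_T$ with $2\operatorname{diam}\mathcal{N}_T$, we also see that
\begin{equation}\label{eq:alt}
\text{either }\ d\approx d_T\text{ on }\mathcal{N}_T,\quad\text{or }\ d_T\approx h_T.
\end{equation}
We write $r_{z,T}$ for $d_T$ when $Z=\{z\}$, and $\varrho,\varrho_T$ for $d,d_T$ when $Z=\R$.

For $v\in H_0^1(\Omega)$, let $N_T(v):=\min\{\|D^2v\|_{\mathcal{N}_T},h_T^{-1}\|\nabla v\|_{\mathcal{N}_T}\}$, and let $\Pi v\in\mathbb{V}_\ell$ be the Scott--Zhang interpolant \cite{SZ}. The standard interpolation, residual and bubble function estimates \cite[Chapter 1]{V} read
\begin{gather}
\|\nabla(v-\Pi v)\|_T\lesssim h_TN_T(v),\qquad|(\nabla e(g),\nabla v)_\Omega|\lesssim\sum_TE_T(g)N_T(v),\label{eq:res}\\
\zeta(g)^2:=\sum_Th_T^{-2}E_T(g)^2\lesssim\|\nabla e(g)\|_\Omega^2+\sum_Th_T^2\|g\|_T^2.\label{eq:eff}
\end{gather}
Since $|D^j\sigma_z|\lesssim r_z^{\lambda_z-j}$, the alternative \eqref{eq:alt} yields
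\begin{equation}\label{eq:Nsigma}
N_T(\sigma_z)\lesssim h_Tr_{z,T}^{\lambda_z-2}\qquad(z\in\R).
\end{equation}
Finally, the seminorm $A_T(v):=\inf_{\psi\in\mathbb{P}_1}\|v-\psi\|_T$ satisfies
\begin{equation}\label{eq:A}
\begin{aligned}
A_T(v)&\lesssim\min\{h_T\|\nabla v\|_T,\ h_T^2\|D^2v\|_T\},\\
A_T(v)&\gtrsim h_T^3|D^2v(x_T)|\quad\text{if $v$ is harmonic in }T.
\end{aligned}
\end{equation}
The lower bound is the interior estimate for the harmonic function $v-\psi$ on the inscribed disc.

\subsubsection{Auxiliary upper bounds}

The first lemma isolates the part of the $L^2$ error that $\eta_2$ misses.

\begin{lemma}[pollution]\label{lem:pollution}
For $z\in\R$, let $\mathcal{M}_z\subset\T_\ell$ be arbitrary, and set
\[
K^2:=1+\sum_{z\in\R}\sum_{T\notin\mathcal{M}_z}h_T^2r_{z,T}^{2\lambda_z-4},\qquad\mu:=\sum_{z\in\R}\sum_{T\in\mathcal{M}_z}h_T^4r_{z,T}^{2\lambda_z-4}.
\]
Then $\|e(g)\|_\Omega\lesssim K\eta_2(g)+\mu\|g\|_\Omega$ for all $g\in L^2(\Omega)$. In particular,
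\begin{equation}\label{eq:holder}
\|e(g)\|_\Omega\lesssim\|g\|_\Omega^{1-\vartheta}\eta_2(g)^\vartheta.
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $g$. Write $\|e\|_\Omega^2=(\nabla e,\nabla Ge)_\Omega$, decompose $Ge$ by \eqref{eq:decomp}, and apply \eqref{eq:res} to each term. With \eqref{eq:Nsigma} and the Cauchy--Schwarz inequality this gives
\[
\|e\|_\Omega\lesssim\eta_2+\sum_{z\in\R}\sum_TE_Th_Tr_{z,T}^{\lambda_z-2}\lesssim K\eta_2+\zeta\mu^{1/2}.
\]
Galerkin orthogonality gives $\|\nabla e\|_\Omega^2=(g,e)_\Omega$. Also, $\sum_Th_T^2\|g\|_T^2\le\|g\|_\Omega\eta_2$. Thus \eqref{eq:eff} implies $\zeta^2\lesssim\|g\|_\Omega(\|e\|_\Omega+\eta_2)$, and Young's inequality proves the first claim.

For the second, let $g\neq0$ and note that $\eta_2\lesssim\zeta\lesssim\|g\|_\Omega$. Take $\mathcal{M}_z=\{T:r_{z,T}\le R\}$ with $R:=(\eta_2/\|g\|_\Omega)^{1/(1+\lambda)}\lesssim1$. By \eqref{eq:sums}, $K\lesssim R^{\lambda-1}$ and $\mu\lesssim R^{2\lambda}$, which gives \eqref{eq:holder}.
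\end{proof}

The second bound of the next lemma is of a known type \cite{N,DDP,AORS}. We include a short proof that covers nonconvex domains and data in $L^2(\Omega)$ at once.

\begin{lemma}[bounds in terms of $\eta_\infty$]\label{lem:max}
For all $g\in L^2(\Omega)$,
\[
\sum_T\varrho_T^{-2}\|e(g)\|_T^2\lesssim\iota_\ell\,\eta_\infty(g)^2,\qquad\|e(g)\|_{L^\infty(\Omega)}\lesssim\iota_\ell\,\eta_\infty(g).
\]
\end{lemma}

\begin{proof}
We again omit the argument $g$.

\underline{Step 1}. (weighted duality) Let $Z\supset\R$, $\psi\in L^2(\Omega)$ and $v=G\psi$. If $c>0$ is small, depending only on $\Omega$, then $\Omega\cap4B$ is convex for every disc $B=B(x,c\,d(x))$ with $x\in\overline\Omega\setminus Z$. A cutoff argument, $H^2$ regularity on convex domains and Poincar\'e's inequality give
\[
\|D^2v\|_{\Omega\cap B}\lesssim\|\psi\|_{\Omega\cap4B}+d(x)^{-1}\|\nabla v\|_{\Omega\cap4B}.
\]
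Summing over a Whitney covering, we find $\|dD^2v\|_\Omega\lesssim\|d\psi\|_\Omega+\|\nabla v\|_\Omega$. By \eqref{eq:alt}, $d_TN_T(v)\lesssim\|dD^2v\|_{\mathcal{N}_T}+\|\nabla v\|_{\mathcal{N}_T}$. Since $E_T\lesssim h_T\eta_\infty$, \eqref{eq:res} and \eqref{eq:sums} yield
\begin{equation}\label{eq:dual}
|(e,\psi)_\Omega|\lesssim\iota_\ell^{1/2}\eta_\infty\big(\|d\psi\|_\Omega+\|\nabla G\psi\|_\Omega\big).
\end{equation}

\underline{Step 2}. (first bound) Take $Z=\R$ and $\psi|_T=\varrho_T^{-2}e$. Hardy's inequality gives $\|\nabla G\psi\|_\Omega\lesssim\|\varrho\psi\|_\Omega$. Since $\|\varrho\psi\|_\Omega^2\le(e,\psi)_\Omega$, the claim follows from \eqref{eq:dual}.

\underline{Step 3}. (second bound) For $x_0\in\Omega$, take $Z=\R\cup\{x_0\}$ and $\psi=|D|^{-1}1_D$, where $D=\Omega\cap B(x_0,\tau)$ and $\tau=\min\{h_{\min},1\}^6$. Then $\|d\psi\|_\Omega\lesssim1$. Comparison with the fundamental solution gives $\|\nabla G\psi\|_\Omega^2\le\|G\psi\|_{L^\infty(\Omega)}\lesssim\iota_\ell$. Hence $|(e,\psi)_\Omega|\lesssim\iota_\ell\eta_\infty$. By \eqref{eq:G} and an inverse estimate,
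\[
\|e\|_{C^{0,1/2}(\overline\Omega)}\lesssim h_{\min}^{-1}\|g\|_\Omega\lesssim h_{\min}^{-3}\eta_\infty .
\]
Thus $|e(x_0)-(e,\psi)_\Omega|\lesssim\eta_\infty$, and the claim follows.
\end{proof}

Next we show that, near a visible vertex, $\bar p$ is far from affine on most elements. The remaining elements will contribute only a bounded amount to the number $K$ of Lemma \ref{lem:pollution}.

\begin{lemma}[nondegeneracy at a visible vertex]\label{lem:nondeg}
Let $z\in\R$ be visible. There is a set $Z\ni z$ of at most two points and, for each $\T_\ell\in\mathbb{T}$, a set $\mathcal{G}_z\subset\{T\in\T_\ell:r_{z,T}\le R_0\}$ such that
\begin{equation}\label{eq:nondeg}
h_T^3r_{z,T}^{2\lambda_z-3}d_T\lesssim A_T(\bar p)\quad\forall T\in\mathcal{G}_z,\qquad\sum_{T\notin\mathcal{G}_z}h_T^2r_{z,T}^{2\lambda_z-4}\lesssim1.
\end{equation}
The constants also depend on a lower bound for $|c_{z,1}|$ in case \textup{(V1)}, and for $|c_{z,1}|+|c_{z,2}|$ in case \textup{(V2)}.
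\end{lemma}

\begin{proof}
We drop the index $z$, also from $\lambda_z$. Elements with $r_T>R_0$ contribute a bounded amount to the sum, so we consider only those with $r_T\le R_0$. Below, $\varepsilon_0>0$ is a sufficiently small constant.

\underline{Step 1}. (case (V1)) Here $\bar p=c_1s_1+w$ with $\|D^2w\|_{S(R_0)}\lesssim1$. Take $Z=\{z\}$, and let $T\in\mathcal{G}$ if $\|D^2w\|_T\le\varepsilon_0h_Tr_T^{\lambda-2}$. For such $T$, \eqref{eq:A} gives
\[
A_T(\bar p)\gtrsim h_T^3r_T^{\lambda-2}\ge h_T^3r_T^{2\lambda-2}.
\]
The other elements contribute at most $\varepsilon_0^{-2}\|D^2w\|_{S(R_0)}^2$ to the sum.

\underline{Step 2}. (case (V2), first bound) Let $s:=c_1s_1+c_2s_2$ and $w:=\bar p-s$. In the complex variable $\xi=r\mathrm{e}^{\mathrm{i}\varphi}$ we have $s=\operatorname{Im}(c_1\xi^\lambda+c_2\xi^{2\lambda})$. Hence
\[
|D^2s|=\sqrt2\,r^{\lambda-2}|a_1+a_2\xi^\lambda|,\qquad a_k:=k\lambda(k\lambda-1)c_k,
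\]
and $|a_1|+|a_2|\gtrsim1$ because $\frac12<\lambda<1$. We claim that, for a suitable $Z$,
\begin{equation}\label{eq:hess}
|D^2s|\gtrsim r^{2\lambda-3}d\qquad\text{in }S(R_0).
\end{equation}

If $|a_1|\ge2|a_2|$, this holds with $Z=\{z\}$. Otherwise $|a_2|\gtrsim1$. The map $\xi\mapsto\xi^\lambda$ takes the closed infinite sector onto the closed upper half-plane. So there is a point $\xi_*$ on the boundary of that sector with $\xi_*^\lambda=-a_1/a_2$. Take $Z=\{z,\xi_*\}$. If $|\xi^\lambda-\xi_*^\lambda|<r^\lambda/2$, then the inverse map has derivative of size $r^{1-\lambda}$ on the segment between $\xi^\lambda$ and $\xi_*^\lambda$, whence $|\xi-\xi_*|\lesssim r^{1-\lambda}|\xi^\lambda-\xi_*^\lambda|$. In all cases, therefore,
\[
|\xi^\lambda-\xi_*^\lambda|\gtrsim r^{\lambda-1}\min\{r,|\xi-\xi_*|\},
\]
which proves \eqref{eq:hess}.

Since $Z$ does not meet the interior of $T$, we have $d(x_T)\approx d_T$ and $r(x_T)\approx r_T$. By \eqref{eq:A} and \eqref{eq:hess}, the first bound in \eqref{eq:nondeg} holds for
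\[
\mathcal{G}:=\{T:r_T\le R_0,\ \|D^2w\|_T\le\varepsilon_0h_Tr_T^{2\lambda-3}d_T\}.
\]

\underline{Step 3}. (case (V2), second bound) Let $\kappa:=\min\{3\lambda,2\}$, so that $\kappa>1+\lambda>\frac32$. Choose $\alpha$ and $q\ge4$ with
\[
1-\lambda<\alpha<\kappa-2\lambda,\qquad q(\kappa-2\lambda-\alpha)\ge4-2\lambda .
\]
The elements with $d_T\le r_T^{1+\alpha}$ and $t/2<r_T\le t$ have total area $\lesssim t^{2+2\alpha}$. They contribute $\lesssim t^{2(\alpha+\lambda-1)}$ to the sum, and this is summable over dyadic $t\le R_0$.

Now let $T\notin\mathcal{G}$ with $d_T>r_T^{1+\alpha}$. By Lemma \ref{lem:expansion}, $W:=r^{2-\kappa}|D^2w|$ satisfies $\|W\|_{L^q(S(R_0))}\lesssim1$. Since $\kappa>\frac32$, \eqref{eq:alt} gives $\|r^{\kappa-2}\|_{L^4(T)}\lesssim r_T^{\kappa-2}h_T^{1/2}$. H\"older's inequality thus yields
\[
\varepsilon_0h_Tr_T^{2\lambda-2+\alpha}\le\|D^2w\|_T\lesssim r_T^{\kappa-2}h_T^{1-2/q}\|W\|_{L^q(T)}.
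\]
Consequently, $h_T^2r_T^{2\lambda-4}\le h_T^2r_T^{-q(\kappa-2\lambda-\alpha)}\lesssim\|W\|_{L^q(T)}^q$. Summation over $T$ completes the proof.
\end{proof}

\subsubsection{Reliability estimates}

We pass to the control problem by the usual sublevel set argument; compare \cite{DH,CM,F}. By Lemma \ref{lem:max}, we can fix $C_0$ such that $2\|e_p\|_{L^\infty(\Omega)}\le C_0\iota_\ell\eta_{adj,\infty}$.

\begin{lemma}[stability]\label{lem:stab}
For every $t>0$ with $t\ge C_0\iota_\ell\eta_{adj,\infty}$,
\begin{equation}\label{eq:stab1}
Y_\ell^2\le\|e_y\|_\Omega^2+(b-a)\,t\,m(t),\qquad U_\ell\le t^{-1}\|e_y\|_\Omega^2+2(b-a)m(t).
\end{equation}
Moreover,
\begin{equation}\label{eq:stab2}
P_\ell\lesssim\iota_\ell\eta_{adj,\infty}+Y_\ell,\qquad U_\ell\le(b-a)m(P_\ell).
\end{equation}
\end{lemma}

\begin{proof}
Let $I:=(\bar p,\ul-\bar u)_\Omega=\int_\Omega|\bar p||\ul-\bar u|$. Then $U_\ell\le(b-a)m(t)+I/t$. From \eqref{eq:opt_h}, \eqref{eq:split} and the symmetry of $G$ we obtain
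\[
I\le(\bar p-\pl,\ul-\bar u)_\Omega=(e_p,\ul-\bar u)_\Omega+(\bar y-\yl,e_y)_\Omega-Y_\ell^2\le\tfrac t2U_\ell+\tfrac12\|e_y\|_\Omega^2-\tfrac12Y_\ell^2.
\]
Hence $I+Y_\ell^2\le\|e_y\|_\Omega^2+(b-a)t\,m(t)$, and \eqref{eq:stab1} follows. The first bound in \eqref{eq:stab2} follows from \eqref{eq:split} and \eqref{eq:G}. For the second, note that $\bar p$ and $\pl$ have the same sign wherever $|\bar p|>P_\ell$, so that $\bar u=\ul$ there.
\end{proof}

\begin{theorem}[reliability with visible vertices]\label{thm:reliability}
Assume that every reentrant vertex is visible. Then, for every $\T_\ell\in\mathbb{T}$,
\begin{equation}\label{eq:rel}
U_\ell\lesssim\eta_\ell+m(C_0\eta_\ell),\qquad Y_\ell+P_\ell\lesssim\eta_\ell+\big(\eta_\ell\,m(C_0\eta_\ell)\big)^{1/2}.
\end{equation}
The constants depend on $\bar p$ only through the lower bounds named in Lemma \ref{lem:nondeg}. If $(\mathrm{S}_\beta)$ holds as well, then, with constants that also depend on $\mathfrak{C}$,
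\begin{equation}\label{eq:rel_beta}
U_\ell\lesssim\eta_\ell^\beta,\qquad Y_\ell+P_\ell\lesssim\eta_\ell+\eta_\ell^{(1+\beta)/2},
\end{equation}
and in particular \eqref{eq:convex} holds.
\end{theorem}

\begin{proof}
For $0<R\le R_0$, we apply Lemma \ref{lem:pollution} with $\mathcal{M}_z:=\{T\in\mathcal{G}_z:r_{z,T}\le R\}$. By \eqref{eq:nondeg} and \eqref{eq:sums}, $K\lesssim R^{\lambda-1}$. Here and in Step 1, the constants are independent of $R$.

\underline{Step 1}. (estimation of $\mu$) Put $g:=\bar y-\yl$. Since $\pl$ is affine on $T$, \eqref{eq:split} gives $A_T(\bar p)\le\|e_p\|_T+A_T(Gg)$. Fix $z\in\R$, let $d$ be the corresponding distance from Lemma \ref{lem:nondeg}, and let $T\in\mathcal{M}_z$. Then $h_T\lesssim d_T\le r_{z,T}=\varrho_T$. From \eqref{eq:nondeg} we obtain
\[
h_T^4r_{z,T}^{2\lambda_z-4}\lesssim\frac{h_T}{d_T\varrho_T}A_T(\bar p)\lesssim\frac{h_T}{d_T}\,\frac{\|e_p\|_T}{\varrho_T}+h_T^{-1}A_T(Gg).
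\]
For the first term, \eqref{eq:sums} and Lemma \ref{lem:max} give
\[
\sum_{T\in\mathcal{M}_z}\frac{h_T}{d_T}\,\frac{\|e_p\|_T}{\varrho_T}\le\Big(\sum_Th_T^2d_T^{-2}\Big)^{1/2}\Big(\sum_T\varrho_T^{-2}\|e_p\|_T^2\Big)^{1/2}\lesssim\iota_\ell\eta_{adj,\infty}.
\]
For the second, \eqref{eq:decomp}, \eqref{eq:A}, \eqref{eq:Nsigma} and \eqref{eq:sums} give
\[
\sum_{T\in\mathcal{M}_z}h_T^{-1}A_T(Gg)\lesssim\sum_{r_{z,T}\le R}\big(h_T\|D^2w_g\|_T+\|g\|_\Omega h_T^2r_{z,T}^{\lambda_z-2}\big)\lesssim R^\lambda Y_\ell .
\]
Thus $\mu\lesssim\iota_\ell\eta_{adj,\infty}+R^\lambda Y_\ell$.

\underline{Step 2}. (absorption) Since $\|\ul+f\|_\Omega\lesssim1$, Lemma \ref{lem:pollution} yields
\[
\|e_y\|_\Omega\le C\big(R^{\lambda-1}\eta_{st,2}+\iota_\ell\eta_{adj,\infty}+R^\lambda Y_\ell\big),
\]
with $C$ independent of $R$ and of the mesh. Fix $R$ so that $CR^\lambda\le\frac12$. If $\eta_\ell>0$, we combine this estimate with the first bound in \eqref{eq:stab1} for $t=C_0\eta_\ell$ and obtain
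\[
\|e_y\|_\Omega+Y_\ell\lesssim\eta_\ell+\big(\eta_\ell\,m(C_0\eta_\ell)\big)^{1/2}.
\]
The bounds for $U_\ell$ and $P_\ell$ now follow from \eqref{eq:stab1} and \eqref{eq:stab2}. If $\eta_\ell=0$, letting $t\downarrow0$ gives $Y_\ell=0$, and \eqref{eq:stab2} gives the rest. Finally, \eqref{eq:rel_beta} follows from \eqref{eq:rel} and $U_\ell\le(b-a)|\Omega|$.
\end{proof}

The next result makes no reference to singular coefficients.

\begin{theorem}[reliability under the structural assumption]\label{thm:structural}
Assume $(\mathrm{S}_\beta)$. The following statements hold for every $\T_\ell\in\mathbb{T}$, with constants that depend on the optimal variables only through $\mathfrak{C}$ and $\beta$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $\omega\le3\pi/2$. Assume that, for every $z\in\R$, $y_\Omega$ is bounded near $z$ and \eqref{eq:localS} holds. Then \eqref{eq:rel_beta} holds. If $\beta=1$, condition \eqref{eq:localS} is automatic, and
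\[
U_\ell+Y_\ell+P_\ell\lesssim\eta_{st,2}+\iota_\ell\eta_{adj,\infty}.
\]
\item For every $\omega\in(\pi,2\pi)$ and $y_\Omega\in L^2(\Omega)$,
\[
Y_\ell+P_\ell\lesssim\eta_{st,2}^\vartheta+\iota_\ell\eta_{adj,\infty}+(\iota_\ell\eta_{adj,\infty})^{(1+\beta)/2}.
\]
If $\beta=1$, the same bound holds for $U_\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:forces} and Theorem \ref{thm:reliability}, used in case (V2). For (ii), insert \eqref{eq:holder} into the first bound of \eqref{eq:stab1}, let $t\downarrow C_0\iota_\ell\eta_{adj,\infty}$, and use \eqref{eq:stab2}.
\end{proof}

\subsection{Loss of reliability}\label{sec:loss}

From now on we assume that $\mathbb{T}$ contains all conforming newest vertex bisection refinements of an initial mesh that satisfies the matching condition of \cite{St}. An element of generation $n$ then has diameter $\approx2^{-n/2}$, and uniform refinements are conforming. We shall use the following property \cite[Theorems 5.1 and 5.2]{St}. If $T$ is bisected and conformity is restored, then every new element $T'$ satisfies
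\begin{equation}\label{eq:nvb}
\operatorname{gen}T'\le\operatorname{gen}T+1,\qquad\dist(T,T')\lesssim h_{T'}.
\end{equation}

\begin{theorem}[lower bounds]\label{thm:loss}
Let $z\in\R$, $\kappa\in(1+\lambda_z,2]$ and $j\in\{0,1\}$. Assume that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(\bar u+f,s_z^*)_\Omega\ne0$;
\item $\|D^2\bar p\|_{S_z(t)}\lesssim t^{\kappa-1}$ for $0<t\le R_0$;
\item $m(\varepsilon)\lesssim\varepsilon(1+|\log\varepsilon|)^j$ for $\varepsilon>0$.
\end{enumerate}
Then there is a sequence of meshes in $\mathbb{T}$, with largest element size $\approx\rho\to0$, on which
\[
\eta_\ell\lesssim\rho^{1+\lambda_z},\qquad Y_\ell\gtrsim\rho^{2\lambda_z}|\log\rho|^{-j}.
\]
Suppose, in addition, that $j=0$ and that $\bar p$ is $C^1$ near a point $x_1\in\Omega$ with $\bar p(x_1)=0$ and $\nabla\bar p(x_1)\ne0$. Then also $P_\ell\gtrsim U_\ell\gtrsim\rho^{2\lambda_z}$.
\end{theorem}

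\begin{proof}
We write $\lambda$ for $\lambda_z$ and take $\rho=2^{-n/2}$ with $n$ large.

\underline{Step 1}. (the meshes) Start from the uniform refinement of generation $n$. As long as there is an element $T$ with $\operatorname{gen}T<4n$ and $\dist(z,T)\ge L\rho$, bisect it and restore conformity. By \eqref{eq:nvb}, no generation exceeds $4n$, so the process stops. If $L$ is a large enough constant, \eqref{eq:nvb} also shows that no element containing $z$ is bisected.

In the final mesh, $h_T\approx\rho$ if $z\in T$, and $\iota_\ell\approx|\log\rho|$. Every element is either \emph{fine}, with $h_T\approx\rho^4$, or satisfies $h_T\lesssim\rho$ and $\mathcal{N}_T\subset B(z,C\rho)$.

By \eqref{eq:sums} we have $\sum_{h_T\le H}h_T^4r_{v,T}^{2\lambda_v-4}\lesssim H^{2\lambda_v}$ for all $v\in\R$ and $H>0$. As $\lambda_v>\frac12$, it follows from \eqref{eq:decomp}, \eqref{eq:res} and \eqref{eq:Nsigma} that the fine elements contribute $\lesssim\rho^2\|g\|_\Omega$ to $\|\nabla(1-\Pi)Gg\|_\Omega$. On the patches of the other elements, $\sigma_v=0$ for $v\ne z$, and (b) applies. Therefore
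\begin{equation}\label{eq:interp}
\|\nabla(1-\Pi)\sigma_z\|_\Omega\lesssim\rho^\lambda,\qquad\big\|\nabla(1-\Pi)\big(Gg-(g,s_z^*)_\Omega\sigma_z\big)\big\|_\Omega\lesssim\rho\|g\|_\Omega,
\end{equation}
and $\|\nabla(1-\Pi)\bar p\|_\Omega^2+\sum_Th_T^2\|\Delta\bar p\|_T^2\lesssim\rho^{2\kappa}$. The last bound, C\'ea's lemma and \eqref{eq:eff} give
\begin{equation}\label{eq:etap}
\eta_\infty(\bar y-y_\Omega)\lesssim\rho^\kappa,
\end{equation}
because $\eta_\infty\lesssim\zeta$.

\underline{Step 2}. (estimation of $\eta_\ell$) By \eqref{eq:interp} and \eqref{eq:eff}, $\|\nabla e(g)\|_\Omega+\zeta(g)\lesssim\rho^\lambda\|g\|_\Omega$ for all $g$. Hence $\eta_{st,2}\lesssim\rho^{1+\lambda}$ and, by duality, $\|e_y\|_\Omega\lesssim\rho^{2\lambda}$. Since $\eta_\infty$ is a seminorm, \eqref{eq:etap} gives
\[
\eta_{adj,\infty}\lesssim\rho^\kappa+\rho^\lambda Y_\ell .
\]
Apply \eqref{eq:stab1} with $t=C|\log\rho|(\rho^\kappa+\rho^\lambda Y_\ell)$. This number lies in $[\rho^2,1]$ because $Y_\ell\lesssim1$. With (c) we obtain
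\[
Y_\ell\lesssim\rho^{2\lambda}+|\log\rho|^{3/2}(\rho^\kappa+\rho^\lambda Y_\ell),
\]
and thus $Y_\ell\lesssim\rho^{2\lambda}$. As $\min\{\kappa,3\lambda\}>1+\lambda$, we conclude that $\eta_\ell\lesssim\rho^{1+\lambda}$.

\underline{Step 3}. (lower bound for $Y_\ell$) By \eqref{eq:stab2} and (c),
\begin{equation}\label{eq:Ubound}
U_\ell\lesssim|\log\rho|^j(Y_\ell+\rho^{1+\lambda})\to0.
\end{equation}
Hence $\ul\to\bar u$ in $L^2(\Omega)$, and (a) gives $|(\ul+f,s_z^*)_\Omega|\gtrsim1$. On an element $T\ni z$, \eqref{eq:decomp} and \eqref{eq:A} then imply
\[
\rho\|\nabla e_y\|_T\gtrsim A_T(e_y)=A_T(G(\ul+f))\ge c\rho^{1+\lambda}-C\rho^2.
\]
Using \eqref{eq:split} and \eqref{eq:G} in the last inequality below, we find
\begin{equation}\label{eq:ey_low}
\rho^{2\lambda}\lesssim\|\nabla e_y\|_\Omega^2=(\ul+f,e_y)_\Omega\lesssim\|e_y\|_\Omega\lesssim Y_\ell+U_\ell .
\end{equation}
Since $1+\lambda>2\lambda$, this and \eqref{eq:Ubound} prove $Y_\ell\gtrsim\rho^{2\lambda}|\log\rho|^{-j}$.

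\underline{Step 4}. (lower bounds for $U_\ell$ and $P_\ell$) Let $\tau:=(\nabla e_y,\nabla\sigma_z)_\Omega$. Galerkin orthogonality and \eqref{eq:interp} give, for all $\psi\in L^2(\Omega)$,
\[
|(e_y-\tau s_z^*,\psi)_\Omega|=\big|\big(\nabla e_y,\nabla(G\psi-(\psi,s_z^*)_\Omega\sigma_z)\big)_\Omega\big|\lesssim\rho^{1+\lambda}\|\psi\|_\Omega .
\]
Thus $\|e_y-\tau s_z^*\|_\Omega\lesssim\rho^{1+\lambda}$, and $|\tau|\approx\rho^{2\lambda}$ by Step 2 and \eqref{eq:ey_low}. From \eqref{eq:split} and \eqref{eq:G},
\[
\|\bar p-\pl-\tau Gs_z^*\|_{L^\infty(\Omega)}\lesssim\rho^{1+\lambda}+U_\ell .
\]
Since $s_z^*\ge0$ is nonzero, $Gs_z^*\ge2c_*>0$ on a fixed disc $B$ around $x_1$.

Let $c>0$ be a small constant. If $U_\ell\ge c|\tau|$, the bound for $U_\ell$ holds. Otherwise $\operatorname{sign}(\tau)(\bar p-\pl)\ge c_*|\tau|$ on $B$. Then $\bar p$ and $\pl$ have opposite signs on
\[
\{x\in B:0<\operatorname{sign}(\tau)\bar p(x)<c_*|\tau|\}.
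\]
This set has measure $\gtrsim|\tau|$ because $\nabla\bar p(x_1)\ne0$, and $|\bar u-\ul|=b-a$ on it. So $U_\ell\gtrsim|\tau|$ in both cases. Finally, $U_\ell\lesssim P_\ell$ by \eqref{eq:stab2} and (c).
\end{proof}

\begin{remark}[quasi-uniform meshes]\label{rem:uniform}
Suppose, in addition, that $\R=\{z\}$ and $|D^2\bar p|\lesssim\dist(\cdot,\V)^{\kappa-2}$ in $\Omega$. Then the conclusions of Theorem \ref{thm:loss} hold on every quasi-uniform family with mesh size $\rho\to0$. Indeed, \eqref{eq:interp} remains valid, so only \eqref{eq:etap} has to be checked. We have $\|D^2\bar p\|_{\mathcal{N}_T}\lesssim\rho^{\kappa-1}$. Hence the nodal interpolant of $\bar p$ has maximum error $O(\rho^\kappa)$ and gradient jumps $O(\rho^{\kappa-1})$. On quasi-uniform meshes of a polygon, convex or not, the maximum error of the Ritz projection is at most $C|\log\rho|$ times that of the best approximation \cite{Sch}. An inverse estimate now gives $\eta_\infty(\bar y-y_\Omega)\lesssim|\log\rho|\rho^\kappa$. This is \eqref{eq:etap} with a slightly smaller exponent, still larger than $1+\lambda_z$.
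\end{remark}

Visibility is thus the exact criterion when the optimal state is singular.

\begin{corollary}[characterization of reliability]
Assume $(\mathrm{S}_1)$. Assume also that, for every $z\in\R$, $y_\Omega$ is bounded near $z$ and $(\bar u+f,s_z^*)_\Omega\ne0$. Then \eqref{eq:linear} holds uniformly on $\mathbb{T}$ if and only if $(c_{z,1},c_{z,2})\ne(0,0)$ for every $z\in\R$.
\end{corollary}

\begin{proof}
Sufficiency is contained in Theorem \ref{thm:reliability}. If $c_{z,1}=c_{z,2}=0$, Lemma \ref{lem:expansion} and H\"older's inequality give condition (b) of Theorem \ref{thm:loss} for every $\kappa\in(1+\lambda_z,\min\{3\lambda_z,2\})$. Hence $Y_\ell/\eta_\ell$ is unbounded on $\mathbb{T}$.
\end{proof}

\section{Examples}\label{sec:examples}

We now construct data to which Theorem \ref{thm:loss} applies. Fix a vertex $z$ with $\omega_z=\omega$. For each $v\in\V$ choose an exponent $\kappa_v$, with either $\kappa_v\in(1,2]$ or $\kappa_v=\lambda_v<2$, and require $\kappa_z>1+\lambda$. Set
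\[
\phi:=\sum_{v\in\V}\chi_vr_v^{\kappa_v}\sin(\lambda_v\varphi_v)+\Big(1-\sum_{v\in\V}\chi_v\Big)G1 .
\]
This function is smooth on $\overline\Omega\setminus\V$, positive in $\Omega$ and zero on $\partial\Omega$. By Hopf's lemma, its gradient does not vanish on $\partial\Omega\setminus\V$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[R_0,\infty)$, with $\chi'<0$ wherever $0<\chi<1$. Define
\[
\bar p:=\phi\,\big(3-4\chi(r_z)\sin^2(\lambda\varphi_z)\big).
\]
The second factor equals $3$ on $\partial\Omega\setminus\{z\}$. On its zero set, its angular derivative is nonzero unless $\sin(\lambda\varphi_z)=1$. In that case $\chi(r_z)=\frac34$, and its radial derivative is nonzero. Hence $\bar p$ changes sign in $\Omega$, and $|\bar p|+|\nabla\bar p|>0$ on $\overline\Omega\setminus\V$. Near the vertices,
\[
\bar p=r_z^{\kappa_z}\sin(3\lambda\varphi_z)\ \text{ near }z,\qquad\bar p=3r_v^{\kappa_v}\sin(\lambda_v\varphi_v)\ \text{ near }v\ne z.
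\]
Since $\Delta(r^\kappa\sin\nu\varphi)=(\kappa^2-\nu^2)r^{\kappa-2}\sin\nu\varphi$, we have $\bar p\in H_0^1(\Omega)$ and $\Delta\bar p\in L^2(\Omega)$.

Away from the vertices, the set $\{|\bar p|\le\varepsilon\}$ has measure $\lesssim\varepsilon$. Near $v$, its measure is $\lesssim\int_0^{R_0}\min\{1,\varepsilon r^{-\kappa_v}\}\,r\,\mathrm{d}r$. So condition (c) of Theorem \ref{thm:loss} holds with $j=0$ if all $\kappa_v<2$, and with $j=1$ otherwise. Condition (b) holds with $\kappa=\kappa_z$.

Let $\bar u=a$ where $\bar p>0$ and $\bar u=b$ elsewhere, and put
\[
f:=1-a,\qquad\bar y:=G(\bar u+f),\qquad y_\Omega:=\bar y+\Delta\bar p.
\]
Then \eqref{eq:opt} holds, so $\bar u$ is the optimal control. Condition (a) holds because $\bar u+f\ge1$ and $s_z^*\ge0$ is nonzero.

\subsection{Angles larger than $3\pi/2$}\label{sec:ex_angle}

Let $\omega>3\pi/2$, so that $1+\lambda<3\lambda<2$. Take $\kappa_z=3\lambda$. For $v\ne z$, take $\kappa_v=\lambda_v$ if $\omega_v>\pi/2$ and $\kappa_v=\frac32$ otherwise. Then $(\mathrm{S}_1)$ holds, and $y_\Omega$ is bounded except near vertices with angle at most $\pi/2$. Theorem \ref{thm:loss} provides meshes on which
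\begin{equation}\label{eq:sharp}
\eta_\ell\to0,\qquad\min\{U_\ell,Y_\ell,P_\ell\}\gtrsim\eta_\ell^\vartheta.
\end{equation}
If $z$ is the only reentrant vertex, we may instead take $\kappa_v=3\lambda$ for all $v$. Then $y_\Omega$ is still bounded near $z$, and by Remark \ref{rem:uniform}, \eqref{eq:sharp} holds under uniform refinement.

\subsection{The role of the hypotheses}\label{sec:ex_hyp}

Let $\omega\in(\pi,2\pi)$ be arbitrary. Given $q<\infty$, take all $\kappa_v$ equal to some $\kappa\in(1+\lambda,2)$ with $(2-\kappa)q<2$. Then $y_\Omega\in L^q(\Omega)$ and $(\mathrm{S}_1)$ holds, but so does \eqref{eq:sharp}. Boundedness of $y_\Omega$ in Theorem \ref{thm:structural}(i) therefore cannot be replaced by $L^q$ integrability.

Next take all $\kappa_v=2$. Then $y_\Omega\in L^\infty(\Omega)$, and $(\mathrm{S}_\beta)$ holds for every $\beta<1$. On the meshes of Theorem \ref{thm:loss},
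\begin{equation}\label{eq:sharp2}
\eta_\ell\to0,\qquad Y_\ell/\eta_\ell^\gamma\to\infty\quad\text{for every }\gamma>\vartheta.
\end{equation}
Together with the upper bounds, these examples give the following classification.

\begin{theorem}[critical angle]\label{thm:critical}
Let $\mathbb{T}$ be as in section \ref{sec:loss}. Let $\mathcal{D}_\beta$ be the set of data $(f,y_\Omega)\in L^2(\Omega)^2$ for which $(\mathrm{S}_\beta)$ holds and $y_\Omega$ is bounded near the reentrant vertices.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The largest $\gamma\in(0,1]$ such that, for each datum in $\mathcal{D}_1$, the bound $U_\ell+Y_\ell+P_\ell\lesssim\eta_\ell+\eta_\ell^\gamma$ holds uniformly on $\mathbb{T}$ is
\[
\gamma=1\quad\text{if }\omega\le\frac{3\pi}2,\qquad\gamma=\frac{2\pi}{\pi+\omega}\quad\text{if }\omega>\frac{3\pi}2.
\]
\item Let $\beta<1$. The bound $Y_\ell+P_\ell\lesssim\eta_\ell+\eta_\ell^\beta$ holds uniformly on $\mathbb{T}$ for each datum in $\mathcal{D}_\beta$ if and only if $\beta\le2\pi/(\pi+\omega)$.
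\end{enumerate}
\end{theorem}

\begin{proof}
The positive statements follow from Theorem \ref{thm:structural}. The negative ones follow from section \ref{sec:ex_angle} for (i) and from \eqref{eq:sharp2} for (ii).
\end{proof}

\subsection{Exact solution on the L-shaped domain}

We finally return to the experiment of \cite[Section 4.2]{F}. There $\Omega=(-1,1)^2\setminus[0,1)\times(-1,0]$ and
\[
\bar p=(\tfrac12-r)\cos(\tfrac\pi2x_1)\cos(\tfrac\pi2x_2)\,r^{2/3}\sin(\tfrac23\varphi).
\]
The desired state is unbounded at the origin, but (V1) holds with $c_{0,1}=\frac12$. The zeros of $\bar p$ in $\overline\Omega\setminus\{0\}$ are regular, except for nondegenerate saddle points at the five convex vertices and at the two ends of the arc $r=\frac12$. Hence $m(\varepsilon)\lesssim\varepsilon(1+|\log\varepsilon|)$. Theorem \ref{thm:reliability} gives
\[
U_\ell\lesssim\eta_\ell(1+|\log\eta_\ell|),\qquad Y_\ell+P_\ell\lesssim\eta_\ell(1+|\log\eta_\ell|)^{1/2}
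\]
on every shape regular family of meshes. Up to logarithmic factors, this proves the reliability observed in that experiment.

\end{document}
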